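# How Large Must a Skeleton Be? Sharp Bounds for Samples That Choose Their Own Merges

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how large a random sample of a cluster must be when the samples themselves decide which clusters are merged, as in the skeleton-based online clustering (SOC) algorithm of Choromanski, Kumar and Liu. If the merges of $n$ points are fixed in advance, samples of size $h=O(\epsilon^{-2}\log n)$ estimate the mass of a given set in every cluster to within $\epsilon$. We show that with feedback the right size is $\Theta(\epsilon^{-2}\log^2 n)$. The upper bound holds for every merging strategy. The lower bound is attained by the SOC merging rule itself, on a stream fixed in advance. We also find the exact constant. For any fixed finite partition of the space, the distributions that a skeleton can display asymptotically fill a ball of angular radius $\rho=\ln n/(4\sqrt{h\ln 2})$ around the true distribution of its cluster. In particular, the worst error on a single set tends to $\sin(\min\{\rho,\pi/2\})$.

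## 1. Introduction

A streaming algorithm cannot store its clusters, and a cluster of irregular shape is poorly described by a center. Choromanski, Kumar and Liu (2015) proposed to describe it by a small random sample, its *skeleton set*. Every point carries $h$ random keys, and for each $j\le h$ a cluster keeps the point with the smallest $j$th key. The skeleton of a union can then be computed from the skeletons of its parts. When a point $x$ arrives, SOC merges it with all clusters that have at least an $\alpha$ fraction of their skeleton near $x$.

The skeleton of any fixed set is a uniform sample of that set. The clusters of SOC, however, are not fixed: each exists because earlier skeletons passed a test. A skeleton that happens to overrepresent a region is more likely to pass, and it hands its error on to the merged cluster. The merge adds new randomness, on which the next test can act. This raises a question that, to our knowledge, has not been studied: *does a skeleton still represent a cluster that it helped to build?*

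In this paper we show that errors of order $1/\sqrt h$ can add up, all in one direction, over $\Theta(\log n)$ rounds of merging. Nothing worse can happen, however deep or unbalanced the merge tree is. We prove a nonasymptotic upper bound for all merging strategies, a matching lower bound for the SOC rule, and a limit theorem that describes exactly which distortions are possible. The extremal strategy is a natural one for clustering: it merges clusters whose skeletons look alike.

### 1.1. Related work

Keeping the minimizers of $h$ independent keys is the $k$-mins construction (Cohen, 1997). Random samples are also a basic example of mergeable summaries (Agarwal et al., 2012), where the merge tree is independent of the sampling.

The closest results concern adversarially robust sampling. Ben-Eliezer and Yogev (2020) consider one reservoir that receives adaptively chosen points. They show that size $O(\epsilon^{-2}(\log(|\mathcal R|/(\epsilon\delta))+\log\log n))$ keeps it $\epsilon$-accurate on a family $\mathcal R$ at all times, with probability $1-\delta$. Alon et al. (2021) replace $\log|\mathcal R|$ by the Littlestone dimension. That model offers no choice among samples. Our lower bounds show that such guarantees fail under adaptive merging, even when $|\mathcal R|=1$.

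Merge-and-reduce is robust to adaptive inputs (Braverman et al., 2021; Kenneth-Mordoch and Sapir, 2025). Its analysis uses a fixed balanced tree and allows error $O(\epsilon/\log n)$ per level. For uniform samples this gives size $O(\epsilon^{-2}\log^2n\cdot\log(n|\mathcal R|/\delta))$. We replace the product by a sum and allow any adaptively chosen tree.

Attacks on MinHash cardinality sketches (Ahmadian and Cohen, 2024; Cohen et al., 2024) reuse the same hashed items in many queries. Here each point enters once and the current clusters are disjoint. Cohen et al. (2026) determine the cost of adaptive inputs for the Meyerson clustering sketch. The feedback in SOC is internal, and is present on oblivious inputs.

Merging two skeletons resembles uniform crossover in a genetic algorithm. Sine-shaped progress curves appear in approximate analyses of selection with crossover (Mühlenbein and Schlierkamp-Voosen, 1993; MacKay, 2003, Chapter 19), and the mechanism behind our lower bounds is the one described there. Those analyses follow a specified breeding scheme over generations. We optimize over all schemes, with a budget on the number of points and with each merge consuming its parents. One of our proofs also adapts the additive martingale of branching random walks (Biggins, 1977).

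## 2. Clustering Framework

### 2.1. Skeleton sets and merging strategies

There are at most $n$ points, identified by their order of arrival. Each receives $h$ keys, all independent and with the same continuous distribution. The skeleton of a cluster $C$ has $h$ *slots*, and slot $j$ holds the point of $C$ with the smallest $j$th key. We write $p_C$ for the uniform distribution on $C$ and $q_C$ for the empirical distribution of its slots.

A *merging strategy* repeatedly either inserts a new point as a singleton cluster or replaces two current clusters by their union. Its choices may depend on all points and skeletons seen so far and on independent randomness. They may not depend on the numerical values of the keys. We call this information the *history*. A statement about all clusters refers to all clusters that are ever formed.

### 2.2. The SOC rule

Fix $\alpha\in(0,1)$ and $r>0$, and let $B(x,r)$ be the closed Euclidean ball. A current cluster $C$ *claims* an arriving point $x$ if
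$$q_C(B(x,r))\ge\alpha .$$
The point is merged with all clusters that claim it. If there are none, it remains a singleton. Performing these merges two at a time gives a merging strategy.

This is the merge-only algorithm in the form used in the proofs of Choromanski et al., with $h$ keys per point and unit weights. Their implementation also grows, reweights and splits skeletons. We do not model those features.

## 3. Theoretical analysis

We begin with a bound for all strategies.

**Theorem 3.1.** *For every merging strategy, every fixed set $R$ and every integer $t\ge1$,*
$$\mathbb P\Big(\exists C:\ q_C(R)-p_C(R)\ge\frac{\ln n+2t}{\sqrt h}\Big)\le 2e^{-t^2}.$$
*Consequently, for any fixed finite family $\mathcal R$, skeletons of size*
$$h=O\Big(\frac{\log^2n+\log(|\mathcal R|/\delta)}{\epsilon^2}\Big)$$
*satisfy $|q_C(R)-p_C(R)|\le\epsilon$ for all $C$ and all $R\in\mathcal R$, with probability at least $1-\delta$.*

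On a stream that is independent of the keys, SOC tests only $n$ balls. Hence $h=O(\epsilon^{-2}\log^2n)$ makes all its tests $\epsilon$-accurate with high probability, in any dimension. The next theorem shows that this size is needed.

**Theorem 3.2.** *For every $\alpha\in(0,1)$ there are $c,h_0>0$ with the following property. For large $n$ and $h_0\le h\le n^{1/10}$, there are a radius $r$ and a deterministic stream of at most $n$ points in dimension $O(\log n)$ on which, with probability $1-o(1)$, some SOC cluster $C$ claims a point $x$ although*
$$p_C(B(x,r))\le\alpha\exp\big(-c\ln n/\sqrt h\big).$$

In this range of $h$, accuracy $\epsilon\le\alpha/2$ therefore requires $h=\Omega(\epsilon^{-2}\log^2n)$. If $h=o(\log^2n)$, a cluster can claim a point while only a vanishing fraction of the cluster lies near it.

For the exact result, fix a partition of the space into $k\ge2$ nonempty cells, called *colors*, and view $p_C$ and $q_C$ as distributions on the colors. The Bhattacharyya angle between two such distributions is
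$$\theta(p,q)=\arccos\sum_{a=1}^k\sqrt{p_aq_a}\in[0,\pi/2].$$

**Theorem 3.3.** *Fix $k$ and $\rho,\epsilon>0$. Let $n\to\infty$ with $\ln n/(4\sqrt{h\ln2})\to\rho$.*

*(a) With probability $1-o(1)$, uniformly over merging strategies, every cluster satisfies $\theta(p_C,q_C)\le\rho+\epsilon$.*

*(b) For every $p$ with positive entries there is a strategy with the following property. For every $q$ with positive entries and $\theta(p,q)<\rho$, with probability $1-o(1)$ it forms a cluster with $\|p_C-p\|_\infty\le\epsilon$ and $\|q_C-q\|_\infty\le\epsilon$.*

The strategy in (b) does not aim at $q$. It starts from small clusters of identical composition and repeatedly merges pairs whose skeletons have equal color counts.

Take two colors, a set $R$ and its complement, and write $p(R)=\sin^2a$ and $q(R)=\sin^2b$ with $a,b\in[0,\pi/2]$. Then $\theta=|a-b|$ and $|p(R)-q(R)|=\sin\theta\,\sin(a+b)$. So the worst error on $R$ tends to $\sin(\min\{\rho,\pi/2\})$, and the threshold for a fixed accuracy $\epsilon\in(0,1)$ is
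$$h=(1+o(1))\,\frac{\ln^2n}{16\ln2\,\arcsin^2\epsilon}.$$
If $h\sim c\ln^2n$ with $0<c<1/(4\pi^2\ln2)$, a cluster can lie almost entirely outside $R$ while its skeleton lies almost entirely inside.

The three theorems are proved in the Appendix. All the proofs use the following description of a single merge.

### 3.1. Merging Lemma

**Lemma 3.1.** *Condition on the history up to a decision to merge $A$ and $B$, and put $w=|A|/(|A|+|B|)$. Let $I_j$ indicate that slot $j$ of the union comes from $A$. Then $I_1,\dots,I_h$ are independent Bernoulli$(w)$ variables. If $a_1,\dots,a_h$ are determined by the history and $|a_j|\le a\le1$, then*
$$\mathbb E\exp\Big(\sum_ja_j(I_j-w)\Big)\le\exp\Big(\frac{1+a}2\,w(1-w)\sum_ja_j^2\Big).\tag{1}$$

*Proof.* Only the order of the keys matters, so we may take them to be exponential with rate 1. We claim that, given the history, the minimum keys of all slots of all current clusters are independent, and those of a cluster $C$ are exponential with rate $|C|$.

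Insertions preserve this property. So do merges. For independent exponentials of rates $|A|$ and $|B|$, the first is smaller with probability $w$. Their minimum is exponential with rate $|A|+|B|$ and is independent of which one is smaller. This proves the claim and the first assertion. Inequality (1) follows from $e^x\le1+x+(1+|x|)x^2/2$ for $|x|\le1$. ∎

We also use the entropy bound
$$H(w):=w\ln\frac1w+(1-w)\ln\frac1{1-w}\ \ge\ 4\ln2\cdot w(1-w).\tag{2}$$
It follows from $\ln2-H(\frac{1+x}2)=\sum_{j\ge1}\frac{x^{2j}}{2j(2j-1)}\le x^2\ln2$. Finally, we use Ville's inequality: a nonnegative supermartingale started at $a$ ever reaches $b$ with probability at most $a/b$.

## 4. Conclusions

Letting skeletons decide merges raises their required size from logarithmic to squared logarithmic in the number of points. At that scale, the possible distortions form a ball in the Bhattacharyya angle.

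Three questions remain. Our stream for SOC is a worst-case one, so Theorem 3.2 does not address the planted i.i.d. model for which Choromanski et al. state a logarithmic skeleton size. It would be useful to know whether bias can accumulate in that model, and whether it can under the SOC rule in bounded dimension. We also leave open whether a different way of merging $h$-point samples can avoid the $\log^2n$ term.

## 5. Appendix

### 5.1. Proof of Theorem 3.1

We may assume $t\le\sqrt h$, since otherwise the event is impossible. Define
$$z_C=\sqrt h\,\big(q_C(R)-p_C(R)\big)-\ln n,\qquad G(z)=\sum_{a=0}^{\lfloor\sqrt h\rfloor}e^{az-a^2}\ \ge 1.$$
We claim that at every merge, conditionally on the history,
$$\mathbb E\,G(z_{A\cup B})\le G(z_A)\,G(z_B).\tag{3}$$

Put $\bar z=wz_A+(1-w)z_B$. Then $z_{A\cup B}=\bar z+h^{-1/2}\sum_jd_j(I_j-w)$, where the $d_j\in\{-1,0,1\}$ are determined by the history. By (1), the term of index $a$ on the left of (3) is at most
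$$\exp\big(a\bar z-a^2+a^2w(1-w)\big).\tag{4}$$

On the right of (3), collect the terms whose two indices sum to $a$. Let $J$ be Binomial$(a,w)$, with entropy $\mathrm{Ent}(J)$. Jensen's inequality gives $\sum_je^{F(j)}\ge\exp(\mathbb EF(J)+\mathrm{Ent}(J))$ for any $F$. Since $\mathbb E[J(a-J)]=a(a-1)w(1-w)$, we obtain
$$\sum_{j=0}^ae^{jz_A+(a-j)z_B-j^2-(a-j)^2}\ge\exp\big(a\bar z-a^2+2a(a-1)w(1-w)+\mathrm{Ent}(J)\big).$$
This is at least (4). For $a=0$ both equal 1, for $a=1$ we use (2), and for $a\ge2$ we use $2a(a-1)\ge a^2$. Summing over $a$ proves (3).

Let $\Phi$ be the product of $G(z_C)$ over the current clusters, with an extra factor $G(-\ln n)$ for each of the $n$ points not yet inserted. A singleton has $z_C=-\ln n$, so insertions leave $\Phi$ unchanged. By (3), $\Phi$ is a supermartingale. Its initial value is at most $(1+0.4/n)^n<2$. If some $z_C\ge2t$, then $\Phi\ge G(z_C)\ge e^{t^2}$. Ville's inequality gives the first assertion. The second follows by a union bound over the sets in $\mathcal R$ and their complements. ∎

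### 5.2. Proof of Theorem 3.2

The stream creates many clusters and then tests them with slowly shrinking regions. The noise of each merge allows a constant fraction of the merged clusters to pass the next test.

**Parameters.** Put
$$\gamma^2=\frac{\alpha(1-\alpha)}{32},\quad \chi=\frac{32}{\gamma^4},\quad b=\lceil40\chi\rceil,\quad T=\Big\lfloor\frac{\ln n}{20\ln b}\Big\rfloor,\quad M=\lfloor\sqrt n\rfloor,\quad \eta=\frac\gamma{\sqrt h}.$$
Let $\tau_0=\lceil\alpha M\rceil/M$ and $\tau_{t+1}=\lceil(1-\eta)\tau_tM\rceil/M$. Then $(1-\eta)\tau_t\le\tau_{t+1}\le\tau_t$ and $\tau_T\le\alpha e^{-\eta T}+(T+1)/M$.

**The stream.** Take the complete $b$-ary tree of depth $2T$. It has at most $n^{1/10}$ leaves and fewer internal nodes. View a node $v$ as a word over $b$ letters, and let $\phi(v)\in\{0,1\}^{2Tb}$ be its letter-by-letter one-hot encoding, padded with zeros. Give the leaves unit vectors $\psi_u$ with pairwise inner products at most $1/4$. Normalized random sign vectors show that dimension $O(\log n)$ suffices. Set $K^2=4(T+2)$ and $r^2=5(T+2)$.

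The stream begins with the *data points*
$$(K\psi_u,\ \phi(u),\ \sqrt z,\ 0),\qquad u\text{ a leaf},\quad z\in\{1/M,2/M,\dots,1\}.$$
Points of the same leaf are within distance 1. Points of different leaves have squared distance at least $3K^2/2>r^2$. Hence SOC forms exactly one cluster per leaf.

Next, for $t=0,\dots,T$ in turn, the stream contains one *probe* for each node $v$ of height $t+1$:
$$\Big(0,\ \phi(v),\ 0,\ \sqrt{r^2-K^2-(t+1)-\tau_t}\Big).$$
Its squared distance to the data point $(u,z)$ is $r^2+2d+z-\tau_t$, where $d$ counts the letters of $v$ that disagree with $u$. So its ball contains exactly those data points with $u$ below $v$ and $z\le\tau_t$. The stream has at most $n$ points.

**Removing the probes from the clusters.** Except with probability at most $hn^{1/5}/M=o(1)$, for every $j$ the $j$th key of every probe exceeds the minimum $j$th key of every leaf. On this event no probe enters the skeleton of a cluster that contains data. Such clusters then have the same data points and skeletons as in an auxiliary run, in which probes trigger merges but are not inserted. We analyze the auxiliary run without conditioning. It is itself a merging strategy.

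Let $C_v$ be the cluster of $v$ if $v$ is a leaf. Otherwise let it be the possibly empty union of the clusters that claim the probe of $v$. A node $v$ of height $t\le T$ *passes* if $C_v$ is nonempty and at least $a=\lceil\alpha h\rceil$ of its slots have $z\le\tau_t$. A cluster that fails never claims a later probe, because the thresholds do not increase. Thus $C_v$ is the union of the clusters of the passing children of $v$.

Put $W_v=|C_v|$ if $v$ passes and $W_v=0$ otherwise. At each height these variables are i.i.d., since they depend on disjoint sets of keys.

**One round.** Let $v$ have height $t+1\le T$, and condition on the values $W_1,\dots,W_b$ at its children. Suppose that their sum is positive and that all weights $w_i=W_i/\sum_lW_l$ are at most $1/2$. We show that $v$ passes with probability at least $\gamma^2$, if $h_0$ is large enough.

For each passing child $i$, choose uniformly a set $J_i$ of $a$ slots among those with $z\le\tau_t$. By symmetry of the slot indices in each subtree, the $J_i$ are independent uniform $a$-subsets of $\{1,\dots,h\}$. Let $X$ count the slots $j$ of $C_v$ inherited from a child $i$ with $j\in J_i$.

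By repeated use of Lemma 3.1, given the $J_i$, the variable $X$ is a sum of independent Bernoulli variables with parameters $\pi_j=\sum_iw_i\mathbf 1[j\in J_i]$. Its mean is $a$. Its variance $\sigma^2=\sum_j\pi_j(1-\pi_j)$ satisfies
$$\mathbb E\sigma^2=a\Big(1-\frac ah\Big)\Big(1-\sum_iw_i^2\Big)\ge8\gamma^2h.$$
Since $\sigma^2\le h/4$, we have $\sigma^2\ge4\gamma^2h$ with probability at least $16\gamma^2$. In that case the Berry–Esseen theorem gives $X\ge a+\sigma$ with probability at least $1/8$. So, with probability at least $2\gamma^2$, at least $a+2\gamma\sqrt h$ slots of $C_v$ have $z\le\tau_t$.

Now condition on the minimum key and on $\max\{z,\tau_t\}$ in every slot of every leaf. This determines the $W_i$, the origin of each slot of $C_v$, and which slots have $z\le\tau_t$. The point in a leaf slot is uniform and independent of the minimum key. Hence each value $z\le\tau_t$ exceeds $\tau_{t+1}$ with conditional probability at most $\eta$. The expected number of slots lost in this way is at most $\gamma\sqrt h$. By Markov's inequality, at most $2\gamma\sqrt h$ are lost with probability at least $1/2$. Thus $v$ passes with probability at least $\gamma^2$.

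**All rounds.** We show by induction on the height that $\mathbb EW_v>0$ and $\mathbb EW_v^2\le\chi(\mathbb EW_v)^2$. A leaf passes with probability at least $1/3$ when $h_0$ is large, which gives the base case.

For the inductive step, let $\mu=\mathbb EW_i$ at the children. By Chebyshev's and Markov's inequalities,
$$\mathbb P\Big(\sum_iW_i<\frac{b\mu}2\Big)\le\frac{4\chi}b,\qquad\mathbb P\Big(\max_iW_i>\frac{b\mu}4\Big)\le\frac{16\chi}b.$$
With probability at least $1/2$ neither event occurs, and then all weights are at most $1/2$. Therefore $\mathbb EW_v\ge\gamma^2b\mu/4$. Also $\mathbb EW_v^2\le b^2\mu^2+b\chi\mu^2\le2b^2\mu^2$. This completes the induction.

By Cauchy–Schwarz, each of the $b^T$ nodes of height $T$ passes with probability at least $1/\chi$. They are independent, so one of them passes with probability $1-o(1)$. In the actual run, its cluster $C$ claims the probe $x$ of its parent, while
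$$p_C(B(x,r))\le\tau_T+n^{1/10}/M\le\alpha e^{-\eta T}+n^{-1/3}.$$
Choose $c\le1/10$ so small that $\eta T\ge2y$ for $y=c\ln n/\sqrt h$. For large $n$ we have $e^{-y}-e^{-2y}\ge n^{-3/20}/2$. The last display is therefore at most $\alpha e^{-y}$. ∎

### 5.3. Proof of Theorem 3.3(a)

The main difficulty is that a strategy can increase the noise of a merge by pairing skeletons that disagree in unusually many slots. We first show that it cannot sustain this advantage. We then convert the resulting variance bound into a bound on the angle.

**Notation.** For $x,y\in\mathbb R^h$ let $\langle x,y\rangle=h^{-1}\sum_jx_jy_j$, with norm $\|\cdot\|$. For a real function $g$ on the colors, let $x_C=x_C(g)$ be the vector of its values on the slots of $C$. Then $\langle x_C,\mathbf 1\rangle=q_C(g)$, the mean of $g$ under $q_C$. For a cluster $v$ formed from children $A$ and $B$, put
$$\xi_v=x_v-wx_A-(1-w)x_B,\qquad\sigma_v=w(1-w)\|x_A-x_B\|^2.$$
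The $j$th entry of $\xi_v$ is $(I_j-w)(x_{A,j}-x_{B,j})$. For a point $i\in v$, let $v^i$ be the child that contains $i$, and let $v^{-i}$ be the other child. For numbers $a_v$ indexed by any family of subclusters of $C$,
$$\sum_v\frac{|v|}{|C|}\,a_v=\operatorname*{avg}_{i\in C}\sum_{v\ni i}a_v.\tag{5}$$
Implied constants may depend on $k$, $\rho$ and a bound on $\|g\|_\infty$.

**Windows.** Put $K=\sqrt{\ln n}$ and $L=\lceil K\rceil$, so that $h=\Theta(K^4)$. For $1\le\ell\le L$, *window* $\ell$ consists of the clusters with $e^{(\ell-1)K}<|v|\le e^{\ell K}$. Until the end of Lemma 5.2, sums over $v$ are restricted to one window $\ell$. For every point $i$,
$$\sum_{v\ni i}w(1-w)\le\sum_{v\ni i}\frac{|v^{-i}|}{|v|}\le K+1.\tag{6}$$
Indeed, the first term of the second sum is at most 1, and each later term is at most $\ln(|v|/|v^i|)$.

Let $|C|\le e^{\ell K}$. The *inputs* of $C$ are its maximal subclusters of size at most $e^{(\ell-1)K}$. For $i\in C$, let $u(i)=x_I$, where $I$ is the input that contains $i$. Unrolling the merges gives
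$$x_C=u_C+y_C,\qquad u_C=\operatorname*{avg}_{i\in C}u(i),\qquad y_C=\sum_{v\subseteq C}\frac{|v|}{|C|}\,\xi_v.$$
In particular, the entries of $y_C$ are at most $2\|g\|_\infty$ in absolute value.

**Lemma 5.1.** *With probability $1-o(1)$, the following holds for every window $\ell$ and every bounded $g$. For all clusters $A,B,C$ of size at most $e^{\ell K}$ with $A\cap B=\emptyset$,*
$$|\langle y_C,\mathbf 1\rangle|=O(K^{-1/2}),\qquad|\langle y_A,y_B\rangle|=O(K^{-1/2}).$$

*Proof.* By linearity it suffices to treat $\langle y_C(g),\mathbf 1\rangle$ and $\langle y_A(g),y_B(g')\rangle$ for indicators $g,g'$ of colors. Fix a point $i$ and a size $m$, and consider the martingale
$$N=\sum_{v\ni i,\ |v|\le m}\langle\xi_v(g),a_v\rangle,$$
where the vectors $a_v$ have bounded entries and are determined before the outcome of merge $v$. By (1), (6) and Ville's inequality, for $s=o(h)$ we have $|N|\le6\ln n/s+O(sK/h)$ at all times, except with probability $2n^{-6}$. Taking $s=\sqrt{h\ln n/K}$ gives $|N|=O(K^{-1/2})$.

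We use two kinds of vectors $a_v$. The first is $\mathbf 1$. The second is indexed by a point $i'$ and a size $m'$. It is $y_D(g')$, where $D$ is the largest cluster of size at most $m'$ that contains $i'$ and was formed before $v$. It is zero if $i'$ has not arrived. Altogether there are $O(n^4L)$ martingales, so with probability $1-o(1)$ all of them obey the bound.

By (5), $\langle y_C,\mathbf 1\rangle$ is an average of martingales of the first kind, with $i\in C$ and $m=|C|$.

Next expand $\langle y_A(g),y_B(g')\rangle$ as a sum over pairs $v\subseteq A$ and $v'\subseteq B$. Since $A$ and $B$ are disjoint, $v\ne v'$. For fixed $v$ and $m'=|B|$, the average of the second kind of vector over $i'\in B$ equals
$$\sum_{v'\subseteq B\text{ formed before }v}\frac{|v'|}{|B|}\,\xi_{v'}(g').$$
So the pairs in which $v$ is formed later contribute an average of martingales of the second kind, over $i\in A$ and $i'\in B$, with $m=|A|$. The other pairs are handled symmetrically. ∎

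**Lemma 5.2.** *On the event of Lemma 5.1, for every window $\ell$, every bounded $g$ and every cluster with $|C|\le e^{\ell K}$,*
$$\sum_{v\subseteq C}\frac{|v|}{|C|}\,\sigma_v(g)\le\frac K{2\ln2}\operatorname{Var}_{q_C}(g)+O(K^{3/4}).$$

*Proof.* Adding a constant to $g$ changes neither the sum nor the variance, so assume $q_C(g)=0$. Write $A,B$ for the children of $v$, and put $c_v=|A||B|/(|v||C|)$. By (5) and (6), $\sum_vc_v\le K+1$. The left side equals
$$\sum_vc_v\big(\|x_A\|^2+\|x_B\|^2\big)-2\sum_vc_v\langle x_A,x_B\rangle.\tag{7}$$

We first show that $\sum_vc_v\langle x_A,x_B\rangle\ge-O(K^{3/4})$. Substitute $x=u+y$. From $|v|u_v=|A|u_A+|B|u_B$ we get
$$2|C|c_v\langle u_A,u_B\rangle\ge|v|\,\|u_v\|^2-|A|\,\|u_A\|^2-|B|\,\|u_B\|^2.$$
This telescopes, so $\sum_vc_v\langle u_A,u_B\rangle\ge-O(1)$. By Lemma 5.1, $\sum_vc_v\langle y_A,y_B\rangle=O(K^{1/2})$. The mixed terms are
$$\sum_vc_v\big(\langle u_A,y_B\rangle+\langle u_B,y_A\rangle\big)=\operatorname*{avg}_{i\in C}\langle u(i),Z_i\rangle,\qquad Z_i=\sum_{i\in v\subseteq C}\frac{|v^{-i}|}{|v|}\,y_{v^{-i}}.$$
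For fixed $i$, the clusters $v^{-i}$ are pairwise disjoint. Lemma 5.1 and (6) therefore give $\|Z_i\|^2=O(K)+O(K^2\cdot K^{-1/2})$. By Cauchy–Schwarz, the mixed terms are $O(K^{3/4})$.

We turn to the first sum in (7). Put $s(i)=\|u(i)\|^2$ and $s_A=\operatorname{avg}_{i\in A}s(i)$. Lemma 5.1, applied to $g^2$, gives $\|x_A\|^2=q_A(g^2)=s_A+O(K^{-1/2})$. Telescoping again gives
$$\sum_vc_v(s_A-s_B)^2=\operatorname*{avg}_{i\in C}s(i)^2-s_C^2=O(1),$$
so $\sum_vc_v|s_A-s_B|=O(K^{1/2})$. Up to $O(K^{1/2})$, the first sum in (7) is thus $2\sum_vc_v\min\{s_A,s_B\}$.

If $v$ has an input $I$ as a child, then $c_v\le|I|/|C|$. These merges contribute $O(1)$ in total. For the other merges, (2) gives
$$2c_v\min\{s_A,s_B\}\le\frac1{2\ln2\,|C|}\Big(|A|s_A\ln\frac{|v|}{|A|}+|B|s_B\ln\frac{|v|}{|B|}\Big).$$
Their children lie in the window. Hence, for each $i$, the terms $\ln(|v|/|v^i|)$ over these merges sum to at most $K$. Their total contribution is at most $Ks_C/(2\ln2)$. Finally, $s_C=\operatorname{Var}_{q_C}(g)+O(K^{-1/2})$. ∎

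**Linearizing the angle.** Fix a large constant $\Lambda\ge1$, on which implied constants may now depend, and put $\kappa=5/\Lambda$. For a cluster $D$ define
$$\beta(D)=\min_{f\in[1/\Lambda,\Lambda]^k}\tfrac12\big(p_D(1/f)+q_D(f)\big)\in[0,1].$$
Singletons have $\beta=1$. Writing $p=p_D$ and $q=q_D$, a minimizer $f_D$ is obtained by clipping $\sqrt{p_a/q_a}$ to $[1/\Lambda,\Lambda]$, with $0/0=1$.

A clipped color has $\sqrt{p_aq_a}\le\max\{p_a,q_a\}/\Lambda$. Its contribution to $\beta(D)$ exceeds $\sqrt{p_aq_a}$ by at most $\max\{p_a,q_a\}/(2\Lambda)$. Only colors clipped at $\Lambda$ have $q_af_D(a)<\sqrt{p_aq_a}$. It follows that
$$\beta(D)\le\cos\theta(p,q)+\frac1\Lambda,\qquad q(f_D)\ge\cos\theta(p,q)-\frac1\Lambda.$$
Also $q_af_D(a)^2\le\max\{p_a,q_a/\Lambda^2\}$, so $q(f_D^2)\le1+\Lambda^{-2}$. Together these give
$$\operatorname{Var}_{q_D}(f_D)\le1-\beta(D)^2+\kappa.\tag{8}$$

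**An additive supermartingale.** Put $\Gamma=\Lambda/\sqrt\kappa$ and $\lambda=4\sqrt{h\ln2}$. Let $\mathcal N$ be a grid of mesh $1/\ln n$ in $[-\Gamma,\Gamma]^k$. For a point $i$ and $\mathbf g=(g_1,\dots,g_L)\in\mathcal N^L$, define
$$X_{i,\mathbf g}=\sum_{v\ni i}\Big[\lambda\big\langle\xi_v(g_{\ell(v)}),\mathbf 1\big\rangle-\Big(1+\frac{2\Gamma\lambda}h\Big)\,8\ln2\cdot\sigma_v(g_{\ell(v)})\Big].$$
The sum is over all merges so far that contain $i$, and $\ell(v)$ is the window of $v$.

Since $\lambda^2/(2h)=8\ln2$, inequality (1) shows that $\sum_{i,\mathbf g}e^{X_{i,\mathbf g}}$ is a supermartingale. It starts at $n|\mathcal N|^L=n^{1+o(1)}$. With probability $1-o(1)$ it never exceeds $\ln n$ times this value. Assume this event and the event of Lemma 5.1. Jensen's inequality then gives, at all times, for every cluster $C$ and every assignment $i\mapsto\mathbf g^i$,
$$\operatorname*{avg}_{i\in C}X_{i,\mathbf g^i}\le\ln(n/|C|)+o(\ln n).\tag{9}$$

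**Completing the proof.** Fix a cluster $C$ of size $m\ge2$ at the time it is formed, and put $L'=\lceil(\ln m)/K\rceil$. Let $\mathcal P_\ell$ be the partition of $C$ into maximal subclusters of size at most $e^{\ell K}$. Define
$$\beta_\ell=\sum_{D\in\mathcal P_\ell}\frac{|D|}m\,\beta(D).$$
Then $\beta_0=1$ and $\beta_{L'}=\beta(C)$.

The inputs of $D\in\mathcal P_\ell$ are the members of $\mathcal P_{\ell-1}$ that it contains. Using $f_D$ as a candidate in the definition of $\beta$ for each of them gives
$$\beta_{\ell-1}-\beta_\ell\le\sum_{D\in\mathcal P_\ell}\frac{|D|}m\big\langle y_D(-f_D/2),\mathbf 1\big\rangle,\tag{10}$$
where $y_D$ refers to window $\ell$. By Lemma 5.1, $\beta_\ell\ge\beta_{\ell-1}-o(1)$.

Put $a_\ell=(1-\beta_{\ell-1}^2+\kappa)^{-1/2}$. For $D\in\mathcal P_\ell$, let $g_{\ell,D}$ be the grid point nearest to $-a_\ell f_D/2$. Assign $g^i_\ell=g_{\ell,D}$ to all $i\in D$. The entries with $\ell>L'$ are irrelevant. We now estimate the two parts of (9).

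The function $F(\beta)=\int_\beta^1(1-t^2+\kappa)^{-1/2}\,dt$ is decreasing and concave on $[0,1]$. By concavity, (10) and (5),
$$F(\beta(C))\le\sum_{\ell\le L'}a_\ell(\beta_{\ell-1}-\beta_\ell)\le\operatorname*{avg}_{i\in C}\sum_{v\ni i}\big\langle\xi_v(g^i_{\ell(v)}),\mathbf 1\big\rangle+o(1).$$
The last term accounts for rounding to the grid, which costs $O(1/\ln n)$ per window.

By (8) and Jensen's inequality,
$$\sum_{D\in\mathcal P_\ell}\frac{|D|}m\operatorname{Var}_{q_D}(g_{\ell,D})\le\frac{a_\ell^2}4\,(1-\beta_\ell^2+\kappa)+o(1)\le\frac14+o(1).$$
Apply Lemma 5.2 to each $D$ and sum over the windows. Since $L'K\le\ln m+K$, we obtain
$$\operatorname*{avg}_{i\in C}\sum_{v\ni i}\sigma_v(g^i_{\ell(v)})\le\frac{\ln m}{8\ln2}+o(\ln n).$$

Substituting both estimates in (9) gives
$$\lambda F(\beta(C))\le\ln(n/m)+\ln m+o(\ln n).$$
Hence $F(\beta(C))\le\rho+o(1)$, uniformly in $C$. Recall that $\beta(C)\le\min\{1,\cos\theta(p_C,q_C)+1/\Lambda\}$. As $\Lambda\to\infty$, the quantity $F(\min\{1,\cos\theta+1/\Lambda\})$ tends to $\theta$ uniformly on $[0,\pi/2]$. Choosing $\Lambda$ large in terms of $\epsilon$ proves (a). ∎

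### 5.4. Proof of Theorem 3.3(b)

**The strategy.** By merges fixed in advance, form $\lfloor n/h\rfloor$ clusters of $h$ points each. Give them all the same color counts, each within 1 of $hp_a$. Every union $C$ of these clusters has $\|p_C-p\|_\infty\le1/h$.

Call $q_C$ the *type* of $C$. There are at most $Z=(h+1)^k$ types. In each of $T=\lfloor\frac12\log_2n\rfloor$ rounds, pair up clusters of equal type by a rule that looks only at types, and merge each pair. Abandon the unpaired clusters, of which there is at most one per type. Note that $T=\Theta(\sqrt h)$.

Given all types seen so far, the color patterns of the current skeletons are independent uniform arrangements of their types. This follows by induction, because the law of a merge is invariant under permutations of the slots. Thus the types produced in a round are conditionally independent, and each has a law that depends only on the common type of its parents. Let $(Q_t)$ be the Markov chain with this transition law, started from the type of an initial cluster. Then $Q_0\to p$ in probability.

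**One step of the chain.** Given $Q_t=Q$, put $Y=\sqrt h\,(Q_{t+1}-Q)$ and $\Psi_Q(\varphi)=\ln\mathbb Ee^{\varphi\cdot Y}$ for $\varphi\in\mathbb R^k$. Let $(a_j)$ and $(b_j)$ be independent uniform arrangements of $Q$. Lemma 3.1 gives
$$e^{\Psi_Q(\varphi)}=\mathbb E\prod_{j=1}^h\cosh\frac{\varphi(a_j)-\varphi(b_j)}{2\sqrt h}.$$
The bounded variable $h^{-1}\sum_j(\varphi(a_j)-\varphi(b_j))^2$ has mean $2\operatorname{Var}_Q(\varphi)$ and variance $O(1/h)$. Therefore
$$\Psi_Q(\varphi)=\tfrac14\operatorname{Var}_Q(\varphi)+o(1),\qquad\nabla\Psi_Q(\varphi)=\tfrac12\big(\operatorname{diag}Q-QQ^\top\big)\varphi+o(1),\tag{11}$$
uniformly in $Q$ and in bounded $\varphi$. The second estimate follows from the first by convexity of $\Psi_Q$. The first also shows that $Y$ has bounded second moment after its law is tilted by $e^{\varphi\cdot Y-\Psi_Q(\varphi)}$.

**Following a great circle.** Put $\theta=\theta(p,q)$. Let $\sqrt{\pi(s)}$, for $0\le s\le1$, traverse the shorter great-circle arc from $\sqrt p$ to $\sqrt q$ at constant speed. The entries of $\pi(s)$ are bounded away from zero, and
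$$\sum_a\pi_a'(s)=0,\qquad\sum_a\frac{\pi_a'(s)^2}{\pi_a(s)}=4\theta^2.$$

Define a new law $\tilde{\mathbb P}$ by tilting step $t$ with
$$\varphi_t(a)=\frac{2\sqrt h}T\cdot\frac{\pi_a'(t/T)}{Q_t(a)}.$$
Stop tilting once $\|Q_t-\pi(t/T)\|_\infty$ exceeds $\frac12\min_{a,s}\pi_a(s)$. The tilts are then bounded, and $Q_t\cdot\varphi_t=0$.

By (11), until this stopping time each step has conditional mean $(\pi'(t/T)+o(1))/T$ and variance $O(1/h)$. The total variance is $O(T/h)=o(1)$. Doob's inequality gives $\max_t\|Q_t-\pi(t/T)\|_\infty\to0$ in $\tilde{\mathbb P}$-probability.

Under $\tilde{\mathbb P}$, each increment of $\ln(d\tilde{\mathbb P}/d\mathbb P)$ has bounded conditional variance. By (11), its conditional mean is $\frac14\operatorname{Var}_{Q_t}(\varphi_t)+o(1)$. This equals $4\theta^2h/T^2+o(1)$ when $Q_t=\pi(t/T)+o(1)$. Hence, with $\tilde{\mathbb P}$-probability $1-o(1)$,
$$\ln\frac{d\tilde{\mathbb P}}{d\mathbb P}=\frac{4\theta^2h}T+o(T)=\Big(\frac{\theta^2}{2\rho^2}+o(1)\Big)\ln n.$$
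For the event $\mathcal E=\{\|Q_T-q\|_\infty\le\epsilon\}$, we conclude that
$$\mathbb P(\mathcal E)\ge n^{-\theta^2/(2\rho^2)-o(1)}.\tag{12}$$

**From the chain to the clusters.** Let $\nu_t(Q)=\mathbb P(\mathcal E\mid Q_t=Q)$, and put
$$U_t=2^{t-T}\sum_C\nu_t(q_C).$$
The sum is over the clusters formed in round $t$, or over the initial clusters if $t=0$. Thus $U_T$ counts the final clusters whose type is within $\epsilon$ of $q$. By (12),
$$\mathbb EU_0=\lfloor n/h\rfloor\,2^{-T}\,\mathbb P(\mathcal E)\ge n^{(1-\theta^2/\rho^2)/2-o(1)}.$$
Since $\theta<\rho$, this grows at least as a positive power of $n$.

At most $Z$ clusters are abandoned per round. So, given all types through round $t$, the mean of $U_{t+1}$ lies in $[U_t-2^{t-T}Z,\ U_t]$. Its summands are conditionally independent and lie in $[0,1]$, so its conditional variance is at most $U_t$. Likewise $\operatorname{Var}U_0\le\mathbb EU_0$. The Doob decomposition now gives
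$$U_T\ge\mathbb EU_0-Z+N,$$
where $N$ has mean zero and variance at most $(T+1)\,\mathbb EU_0$. Both $Z$ and $T$ are polylogarithmic in $n$. By Chebyshev's inequality, $U_T>0$ with probability $1-o(1)$. ∎
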